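# Submodular flows by push-relabel: a proof with sandwiched tight sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank and Miklós proved that the feasibility problem for submodular flows on $n$ nodes can be solved by $O(n^4)$ push and lift operations without a lexicographic rule, and by $O(n^3)$ with one. Here the digraph has no parallel edges, the bounding function is fully submodular, and a starting base and an exchange capacity oracle are given. Under the same assumptions, this note derives both bounds, the feasibility theorem and a most violating set from one short argument. Its invariant is a family of tight sets that pushes cannot disturb. The bounds also hold for the number of oracle calls.

## 1 Introduction

The push-relabel method of Goldberg and Tarjan [7] moves excess down along a level function and lifts a node when its excess is stuck. For ordinary flows, an exhausted edge stays exhausted until flow is sent back on it. Under submodular constraints this fails, because a push between two nodes may reopen an exchange between two others. The classical remedy is the lexicographic rule of Schönsleben [9]. Fujishige and Zhang [5, 6] built it into push-relabel algorithms that need $O(n^3)$ exchange capacity computations.

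Frank and Miklós [4] gave a much simpler algorithm and showed that, without the rule, $O(n^4)$ basic operations suffice (their Theorem 5.5). Their proof follows how the smallest tight set containing a node changes under a push (Lemma 4.1). To reach $O(n^3)$ with the rule (Theorem 5.6), they add a separate count for edges and a second, finer monotonicity argument (Claim 5.7, Lemma 5.8 and Claim 5.9). Eickhoff et al. [1] adapted the algorithm to polymatroid sums and bounded its oracle calls as well.

The proof below needs neither monotonicity argument. Each node has a level and a pointer to a lower level, and it pushes only to the level it points at. For each threshold $j$, the proof keeps a tight set that contains all nodes whose pointer exceeds $j$ and only nodes whose level exceeds $j$. Whatever push is made, such a set either contains the sender or avoids the receiver, so it stays tight. The two bounds then differ only in the starting levels: equal levels give $O(n^4)$ and distinct levels give $O(n^3)$. Edges need no argument of their own.

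Several ingredients are borrowed. The push operation and the min-max formula for subflows are those of [4]. The highest level rule, the count by phases and the current-edge pointer belong to the method of [7]. Distinct levels are a way of encoding Schönsleben's ordering. Treating each edge as one term of a sum of submodular functions is standard; see Kolmogorov [8] and Ene, Nguyen and Végh [2]. For equal starting levels, the invariant is equivalent to the level properties of [4]. The contribution is its two-parameter form and the resulting proof. The bounds themselves are not new.

Sections 2 and 3 contain the whole proof. Section 4 is not needed for it. That section recovers the two bounds for the exact schedules of [4] and gives two further applications. The reduction of crossing submodular functions to fully submodular ones [4, Section 6.2] is not revisited.

Throughout, $V$ is a set of $n$ nodes. A **submodular** function is a map $b:2^V\to\mathbf R\cup\{\infty\}$ such that $b(\emptyset)=0$, $b(V)$ is finite, and $b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)$ for all $X,Y\subseteq V$. For $y\in\mathbf R^V$, write $\widetilde y(X)=\sum_{v\in X}y(v)$ and $\{y>j\}=\{v:y(v)>j\}$. The characteristic vector of $X$ is $\chi_X$, and $z^+=\max\{z,0\}$. An **$s\bar t$-set** contains $s$ and avoids $t$. A function is **integral** if its finite values are integers.

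## 2 Sums of base-polyhedra

The **base-polyhedron** of a submodular function $b$ is
$$B(b)=\{y\in\mathbf R^V:\ \widetilde y\le b,\ \widetilde y(V)=b(V)\}.$$
When $\widetilde y\le b$, a set $X$ is **tight** for $y$ if $\widetilde y(X)=b(X)$. The tight sets are the zeros of the non-negative submodular function $b-\widetilde y$, so they are closed under union and intersection.

It follows that $B(b)$ is non-empty, and has an integral member if $b$ is integral. Indeed, take a sufficiently negative integral vector and raise its coordinates one by one as far as $\widetilde y\le b$ allows. Then every node lies in a tight set, so $V$ is tight.

Let $b_1,\dots,b_\ell$ be submodular. The **excess** of vectors $y_i\in B(b_i)$ is $e=-(y_1+\dots+y_\ell)$. The following known formula will be proved by an algorithm whose steps are called treatments.

**Theorem 2.1.** *For submodular functions $b_1,\dots,b_\ell$,*
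$$\min\Big\{\sum_{v\in V}e(v)^+:\ y_i\in B(b_i)\text{ for all }i\Big\}=\max\Big\{-\sum_i b_i(Z):\ Z\subseteq V\Big\}.\tag{1}$$
*From any starting vectors $y_i\in B(b_i)$, the algorithm of Section 2.2 finds optimal solutions of both sides in at most $2n^3+n$ treatments. If the functions and the starting vectors are integral, so are the final vectors.*

For every choice of the $y_i$ and of $Z$,
$$-\sum_i b_i(Z)\le\widetilde e(Z)\le\sum_{v\in V}e(v)^+ .$$
Both inequalities are equalities if the following **optimality criterion** is met.

> $Z$ is tight for every $y_i$, and it contains all nodes of positive excess and no node of negative excess.

It therefore suffices to reach this criterion.

### 2.1 Level properties and stopping rule

Fix an integer $d$ with $1\le d\le n$, called the **stride**. Only $d=1$ and $d=n$ will be used. Each node $v$ has an integer **level** $\Theta(v)$ and a **pointer** $\pi(v)\in\{0,1,\dots,nd\}$. Two properties are maintained.

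**(P1)** For every node $v$, we have $\pi(v)<\Theta(v)\le\pi(v)+d$, and $\pi(v)=0$ if $e(v)<0$.

**(P2)** For every $y_i$ and every integer $j$, there is a set $X_j$, tight for $y_i$, such that
$$\{\pi>j\}\subseteq X_j\subseteq\{\Theta>j\}.$$

The sets $X_j$ may depend on $i$, and the algorithm never computes them. A node $v$ is **active** if $e(v)>0$ and $\pi(v)<nd$. The algorithm stops when no node is active.

**Lemma 2.2.** *If (P1) and (P2) hold and no node is active, then a set $Z$ meeting the optimality criterion can be read off from $e$, $\pi$ and $\Theta$.*

**Proof.** If $e\le0$, take $Z=\emptyset$. Otherwise some node has pointer $nd$. Consider the $n$ intervals $[\pi(v),\Theta(v))$. Each contains at most $d$ integers, and one of them misses $\{0,\dots,nd-1\}$. Hence some $j$ in this range lies in none of them, which means that $\{\pi>j\}=\{\Theta>j\}$. Let $Z$ be this set. By (P2), it is tight for every $y_i$. Nodes of positive excess have pointer $nd$ and lie in $Z$. Nodes of negative excess have pointer $0$ and do not. •

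### 2.2 The algorithm

For distinct nodes $s$ and $t$, the **exchange capacity** of $y_i$ is
$$\Delta_i(s,t)=\min\{b_i(X)-\widetilde y_i(X):\ X\text{ is an }s\bar t\text{-set}\}.$$
Thus, for $\alpha\ge0$, the vector $y_i+\alpha(\chi_s-\chi_t)$ lies in $B(b_i)$ exactly when $\alpha\le\Delta_i(s,t)$. There are three **basic operations** at a node $s$ with $e(s)\ge0$.

- A **push** from $s$ to $t$ in $y_i$ adds $\alpha(\chi_s-\chi_t)$ to $y_i$, where $\alpha=\min\{e(s),\Delta_i(s,t)\}$. It moves $\alpha$ units of excess, possibly zero, from $s$ to $t$.
- An **advance** increases $\pi(s)$ by $1$.
- A **lift** increases $\Theta(s)$ by $d$.

Start with $\pi\equiv0$ and any levels $\Theta:V\to\{1,\dots,d\}$. While there are active nodes, choose an active node $s$ of highest level and **treat** it as follows.

> For each pair $(i,t)$ with $\Theta(t)=\pi(s)$, in any order, push from $s$ to $t$ in $y_i$. If $e(s)$ is still positive, advance $s$. If this makes $\pi(s)=\Theta(s)$, lift $s$.

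### 2.3 Correctness and complexity

A push from $s$ to $t$ keeps $y_i$ in $B(b_i)$, and it decreases $\widetilde y_i(X)$ only if $X$ is a $t\bar s$-set. Hence
$$\text{a tight set that contains } s \text{ or avoids } t \text{ stays tight.}\tag{2}$$

**Lemma 2.3.** *Property (P2) for a vector $y_i$ is preserved by*

(a) *a push from $s$ to $t$ with $\Theta(t)=\pi(s)$;*

(b) *an advance of $s$, provided that $y_i$ has a tight $s\bar t$-set $Y_t$ for every $t$ with $\Theta(t)=\pi(s)$;*

(c) *any increase of a level.*

**Proof.** Let $k=\pi(s)$.

(a) If $j<k$, then $X_j$ contains $s$. If $j\ge k$, then $X_j$ avoids $t$. So every $X_j$ stays tight by (2).

(b) The only new requirement is that $s\in X_k$. Intersect $X_{k-1}$ with all the sets $Y_t$. The result $Y$ is tight and contains $s$. Its nodes have level at least $k$ and different from $k$, so $Y\subseteq\{\Theta>k\}$. Replace $X_k$ by $X_k\cup Y$.

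(c) The sets $\{\Theta>j\}$ only grow. •

**Proof of Theorem 2.1.** Property (P1) holds at the start. It persists by the lifting rule, because a non-negative excess never becomes negative and only nodes of positive excess are advanced.

Property (P2) holds at the start with $X_j=V$ for $j<0$ and $X_j=\emptyset$ for $j\ge0$. To apply Lemma 2.3, only the proviso in (b) has to be checked. If $s$ is advanced, then each push of its treatment had $\alpha=\Delta_i(s,t)$ and so left a tight $s\bar t$-set for $y_i$. By (2), this set stayed tight during the later pushes from $s$.

At most $n\cdot nd\le n^3$ treatments advance a pointer. Every other treatment **neutralizes** its node, that is, it ends with $e(s)=0$. Levels lie between $1$ and $nd+d$, so each node is lifted at most $n$ times. The lifts therefore cut the run into at most $n^2+1$ **phases**. When $s$ is neutralized, no active node has a higher level. Excess moves strictly downwards, so this remains true until the phase ends, and until then $s$ receives no excess. Thus each node is neutralized at most once per phase, and there are at most $n^3+n(n^2+1)$ treatments.

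At termination, Lemma 2.2 supplies $Z$. For integral data every $\alpha$ is an integer. •

## 3 Submodular flows

Let $D=(V,A)$ be a digraph without parallel edges. Loops play no role and are ignored. Let $f:A\to\mathbf R\cup\{-\infty\}$ and $g:A\to\mathbf R\cup\{\infty\}$ satisfy $f\le g$, and let $b$ be submodular. Write $\varrho_x(Z)$ and $\delta_x(Z)$ for the sums of $x$ over the edges entering and leaving $Z$, respectively, and put $\Psi_x=\varrho_x-\delta_x$. Then $\Psi_x(Z)=\sum_{v\in Z}\Psi_x(v)$. A vector $x\in\mathbf R^A$ is a **feasible subflow** if $f\le x\le g$ and $\Psi_x\le b$.

Part (i) below is Frank's feasibility theorem [3]. Part (ii) is Theorem 6.1 of [4], and part (iii) gives the bounds of Theorems 5.5 and 5.6 there.

**Theorem 3.1.** *Let $D$, $f$, $g$ and $b$ be as above.*

(i) *A feasible subflow exists if and only if $\varrho_f-\delta_g\le b$. If $f$, $g$ and $b$ are integral, it can be chosen integral.*

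(ii) *The following formula holds, and for integral data the minimum is attained by integral vectors:*
$$\min\Big\{\sum_{v\in V}(\Psi_x(v)-m(v))^+:\ f\le x\le g,\ m\in B(b)\Big\}=\max_{Z\subseteq V}\big(\varrho_f(Z)-\delta_g(Z)-b(Z)\big).\tag{3}$$

(iii) *Suppose that a member of $B(b)$, integral in the integral case, and an oracle for the exchange capacities in $B(b)$ are given. Then the algorithm finds optimal $x$, $m$ and $Z$ as in (ii), and hence a feasible subflow or a most violating set. The number of basic operations and oracle calls is*

- *$O(n^4)$ with $d=1$, where the nodes are not ordered and all ties are broken arbitrarily;*
- *$O(n^3)$ with $d=n$ and distinct starting levels.*

**Proof.** For an edge $a=uv$, define
$$b_a(X)=\begin{cases}g(a)&\text{if }a\text{ leaves }X,\\-f(a)&\text{if }a\text{ enters }X,\\0&\text{otherwise.}\end{cases}$$
This function is submodular because $f(a)\le g(a)$. The members of $B(b_a)$ are the vectors $x(a)(\chi_u-\chi_v)$ with $f(a)\le x(a)\le g(a)$.

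Apply Theorem 2.1 to $b$ and the functions $b_a$. Their sum is $b+\delta_g-\varrho_f$. Choosing a member of each base-polyhedron means choosing $m\in B(b)$ and $x$ with $f\le x\le g$, and the excess is then $e(v)=\Psi_x(v)-m(v)$. So (1) becomes (3), which proves (ii).

A feasible subflow $x$ gives $\varrho_f-\delta_g\le\Psi_x\le b$. Conversely, if $\varrho_f-\delta_g\le b$, then both sides of (3) are zero, and an optimal pair satisfies $\Psi_x\le\widetilde m\le b$. This proves (i).

The exchange capacity of an edge $a=uv$ is $g(a)-x(a)$ from $u$ to $v$, and $x(a)-f(a)$ from $v$ to $u$. It is zero for every other pair, and those pushes can be skipped. So, for each node $t$ of level $\pi(s)$, a treatment of $s$ makes one push in $m$, with one oracle call, and at most two pushes on edges.

For $d=1$ there are fewer than $n$ such nodes $t$. For $d=n$, distinct starting levels remain distinct modulo $n$, so there is at most one. Since there are at most $2n^3+n$ treatments, (iii) follows. •

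## 4 Extensions

### 4.1 The schedules of Frank and Miklós

The algorithm of [4] has levels $\theta:V\to\{0,\dots,n\}$, initially zero. It takes a highest node $s$ of positive excess and pushes positive amounts to level $\theta(s)-1$ as long as it can, first on edges and then in $m$. If excess remains, it increases $\theta(s)$ by one.

By (2), no pair $(i,t)$ is used twice in such a treatment, and the unused pairs can be appended as zero pushes. Every run is therefore an initial part of a run of Section 2.2 with $d=1$, $\pi=\theta$ and $\Theta=\theta+1$. So Theorem 5.5 of [4] is literally a case of Theorem 3.1.

Their $O(n^3)$ version fixes a bijection $\varphi:V\to\{1,\dots,n\}$ and, when pushing in $m$, takes the eligible $t$ of least $\varphi(t)$. This schedule differs from the one with $d=n$ above, but Lemma 2.3 bounds it too. It is still a run with $d=1$, so it has $O(n^3)$ treatments. Only the pushes that leave $e(s)>0$ remain to be counted.

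For the pushes in $m$, introduce auxiliary levels $\Theta^*=n\theta+\varphi$ and auxiliary pointers $\pi^*$, initially zero. We keep (P2) valid for $m$, $\pi^*$ and $\Theta^*$. It holds at the start, and lifts preserve it by Lemma 2.3(c).

Suppose that $s$ is about to push to $t$ in $m$. By (P2) for $d=1$, the exchange capacity from $s$ to any node with $\theta<\theta(s)-1$ is zero. By the choice of $t$, it is therefore zero to every node with $\Theta^*<\Theta^*(t)$. The auxiliary set $X_{\pi^*(s)-1}$ is tight and contains $s$, so it contains $t$, and hence $\pi^*(s)\le\Theta^*(t)$.

Lemma 2.3 now allows us to advance $\pi^*(s)$ to $\Theta^*(t)$, to push, and to advance once more if $e(s)$ stays positive. No auxiliary pointer exceeds $n^2+n$, so there are $O(n^3)$ such pushes.

For edges, the usual count of [7] applies. After a push from $s$ to $t$ exhausts an edge, the next push on that edge goes from $t$ to $s$, and by then $\theta(s)+\theta(t)$ has grown. This happens $O(n)$ times per edge. Theorem 5.6 of [4] follows for its original schedule.

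### 4.2 Discrete separation

Let $b$ and $-p$ be submodular with $p\le b$. Apply Theorem 2.1 to $b_1=b$ and $b_2=-p$. Both sides of (1) are zero, so the final vectors satisfy $p\le-\widetilde y_2\le\widetilde y_1\le b$. They are integral for integral data. This is the discrete separation theorem [4, Theorem 4.2]. Given starting bases and exchange capacity oracles for both functions, the operation counts are those of Theorem 3.1.

### 4.3 Membership in a matroid polytope

Let $r$ be the rank function of a matroid on $V$, and let $w:V\to\mathbf R_+$. Take $d=1$. Use the summand $-\widetilde w$, whose only base is $-w$, together with summands $\lambda_i r$ and vectors $y_i=\lambda_i\chi_{B_i}$. Here the $B_i$ are bases of the matroid, and the $\lambda_i$ are positive with sum $1$. Start with a single basis. The capacity $\Delta_i(s,t)$ equals $\lambda_i$ if $s\notin B_i$, $t\in B_i$ and $B_i+s-t$ is a basis. Otherwise it is zero.

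Before a push with $0<e(s)<\Delta_i(s,t)$, split the summand into two with the same basis and with weights $e(s)$ and $\lambda_i-e(s)$, and push in the first. Both parts have the tight sets of the original, so (P2) is inherited. Every non-zero push is now a basis exchange.

A treatment causes at most one split, so there are $O(n^3)$ summands. It changes each basis at most once, because $s$ enters that basis. The algorithm thus stops after $O(n^6)$ exchanges with no lexicographic rule, which matches the basic bound of [4, Section 3].

At the end, the coordinatewise minimum $x=\min\{w,\sum_i\lambda_i\chi_{B_i}\}$ lies in the matroid polytope, and (1) gives $\widetilde x(V)=r(Z)+\widetilde w(V-Z)$. No member of the polytope below $w$ has a larger sum. In particular, $w$ belongs to the polytope exactly when $x=w$.
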